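# On the Number of Phases that a Markovian Arrival Process Needs to Reach a Given Autocorrelation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how strongly the inter-arrival times of a *Markovian Arrival Process* (MAP) with $n$ phases can be correlated if their marginal distribution is prescribed. For every fixed phase type marginal without mass at zero, the supremum and the infimum of the lag one autocorrelation miss the Fréchet–Hoeffding bounds by $\Theta(n^{-2/3})$. No structure is imposed on the MAP. An explicit integral of the density gives the asymptotic size of the gap up to a factor of $2.5$ for positive and $7.5$ for negative correlation. Thus $\Theta(\epsilon^{-3/2})$ phases are necessary and sufficient to come within $\epsilon$ of a bound. This answers a question of Buchholz, whose construction for the exponential distribution needs order $\epsilon^{-2}$ phases. We also prove an entropy inequality between order and autocorrelation that holds for every MAP. Finally, MAPs approximate $k+1$ consecutive terms of any positive stationary sequence with a finite moment of order above two at the Wasserstein rate $n^{-1/(k+2)}$. This worst case rate is optimal for each such marginal with a bounded density.

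## 1 Introduction

*Phase type distributions* (PHDs) and MAPs make it possible to include general distributions and dependent event streams in Markov models. MAPs are often fitted in two steps: a PHD is chosen for the inter-arrival time, and it is then expanded to a MAP with the desired autocorrelation [13, 14]. The second step may require additional phases, and the cost of a numerical analysis grows quickly with their number. It is therefore important to know how many phases a given autocorrelation requires.

Buchholz [6] studied this problem for the exponential distribution. In his construction, two random variables reach the correlation $1-\epsilon$ with about $4/\epsilon$ phases each, but a MAP with this autocorrelation has about $8/\epsilon^2$ phases. He asked whether more compact representations exist for MAPs.

Here we determine the optimal growth for every phase type marginal and for both signs of the correlation. The order needed to come within $\epsilon$ of an extreme correlation is $\Theta(\epsilon^{-3/2})$. So the quadratic growth can be avoided, but linear growth is impossible, even with cycles. The intuition is that the phase has two tasks. It must work as a clock with variance $\epsilon$, which takes $\epsilon^{-1}$ states. It must also store the length of the running interval with precision $\sqrt\epsilon$, which takes $\epsilon^{-1/2}$ states. We prove that these numbers multiply. The same method gives the optimal worst case rate for the approximation of stationary sequences by MAPs.

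Section 2 fixes the notation and Section 3 discusses earlier work. Sections 4 and 5 introduce the tools for the lower and the upper bounds. The main results on positive and negative correlation follow in Sections 6 and 7. Section 8 treats joint distributions and Section 9 evaluates the bounds for the exponential distribution. The proofs are collected in the appendix.

## 2 Basic Model

A PHD $(\boldsymbol\pi,\boldsymbol D)$ of order $n$ describes the absorption time $T$ of a Markov chain $(S_t)$ with $n$ transient states, initial vector $\boldsymbol\pi$, sub-generator $\boldsymbol D$ and exit vector $\boldsymbol d=-\boldsymbol D\mathbf 1$. We always assume $\boldsymbol\pi\mathbf 1=1$ and delete states that are never visited. Let $I$ be the entry state and $J$ the exit state, that is, the last transient state. We write

$$m(i)=E(T\mid I=i),\qquad a(j)=E(T\mid J=j),$$

where $m=(-\boldsymbol D)^{-1}\mathbf 1$ is defined for all transient states. The distribution function, density and variance of $T$ are $F$, $f$ and $\sigma^2$. The letter $C$ denotes constants that may change from line to line. We use two known facts.

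- **(P1)** The density is bounded, and it is positive and analytic on $(0,\infty)$. It is asymptotic to a multiple of $x^j$ at $0$ and to a multiple of $x^le^{-\eta x}$ at infinity, for some integers $j,l\ge0$ and some $\eta>0$ [15].
- **(P2)** Time reversal gives a PHD of the same order whose absorption time, entry state and exit state are distributed as $(T,J,I)$; see [6, Theorem 2]. With $\boldsymbol G=\operatorname{diag}(\boldsymbol\pi(-\boldsymbol D)^{-1})$, it is $(\boldsymbol d^T\boldsymbol G,\ \boldsymbol G^{-1}\boldsymbol D^T\boldsymbol G)$.

A MAP of order $n$ consists of a non-singular sub-generator $\boldsymbol D_0$ and a matrix $\boldsymbol D_1\ge0$ such that $\boldsymbol D_0+\boldsymbol D_1$ is an irreducible generator. Let $(T_k)_{k\in\mathbb Z}$ be its stationary sequence of inter-arrival times, with entry and exit states $I_k,J_k$. Each interval is described by the same PHD $(\boldsymbol\pi,\boldsymbol D_0)$. The autocorrelation at lag $k\geq1$ is denoted by $\rho_k$. By the Markov property,

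$$E(T_0T_k)=E\big(a(J_0)\,m(I_k)\big).\tag{1}$$

For a fixed $F$, let $\rho^{+}_{(n)}$ and $\rho^{-}_{(n)}$ be the supremum and the infimum of $\rho_1$ over all MAPs of order at most $n$ with marginal $F$. Every value strictly between them is attained, because replacing $\boldsymbol D_1$ by $\gamma\boldsymbol D_1+(1-\gamma)\boldsymbol d\boldsymbol\pi$ with $\gamma\in[0,1]$ multiplies $\rho_1$ by $\gamma$.

Let $g^+(x)=x$ and $g^-(x)=F^{-1}(1-F(x))$. The largest and the smallest correlation of two random variables with distribution $F$ are the Fréchet–Hoeffding bounds $\rho^\pm=\operatorname{corr}(T,g^\pm(T))$ [16]. Put $w^\pm=|(g^\pm)'|$, so that $w^+=1$ and $w^-(x)=f(x)/f(g^-(x))$. We have

$$w^-(x)\,w^-(g^-(x))=1,\qquad w^-(x)\le C/x.\tag{2}$$

The identity holds because $g^-$ is an involution. For the inequality, (P1) gives $w^-\le Cf/F\le C/x$ below the median. Above the median it gives $w^-\le Cg^-$, and $g^-$ decays exponentially.

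The marginal enters our results through

$$\Lambda(w)=\Big(\int_0^\infty x^{4/5}\big(w(x)f(x)\big)^{3/5}dx\Big)^{5/3},\qquad \Lambda^\pm=\frac{\Lambda(w^\pm)}{\sigma^2}.$$

Both $\Lambda^+$ and $\Lambda^-$ are positive and finite. We also put $\kappa=(9/16)^{1/3}\approx0.8255$.

## 3 Related Work

Bladt and Nielsen [4] constructed bivariate exponential PHDs whose correlations approach both Fréchet–Hoeffding bounds. He, Zhang and Vera [11] showed that these are optimal in a restricted class. Buchholz [6] improved the positive case and expanded a representation with $\nu$ phases to a MAP with $\nu(\nu+1)/2$ phases. For MAPs of order $n$ this leaves gaps of order $n^{-1/2}$, which is the best previous rate known to us.

The correlation region of MAPs of order two is described in [12]. For higher orders, [7, 14] transform or enlarge a given acyclic representation to widen its range of correlation. We are not aware of earlier matching bounds for MAPs of arbitrary order with a prescribed marginal. Asmussen and Koole [2] proved that MAPs are dense among point processes. Section 8 gives a rate for the finite dimensional distributions in the stationary case.

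Several of our ingredients are known. The martingale of the conditional mean absorption time is the tool with which Aldous and Shepp [1] proved $\sigma^2\ge E(T)^2/n$. Used alone, their inequality gives only a gap of order $1/n$. Switching between PHDs by a Markov chain is a familiar way to build MAPs; see for example [3]. The choice of cell widths by a density function, and the use of Hölder's inequality and of entropy, come from quantization theory [10]. Quantization bounds are applied to a static correlation problem in [8]. The main new step is the random level of Section 4, which captures both tasks of the phase in one random variable.

## 4 The Phase at a Random Level

Consider any PHD of order $n$. We split the absorbing state into $n$ copies, one for each exit state, and put $m=0$ on them. Let $\mathcal S$ denote the whole path. The process

$$Y_t=\min(t,T)+m(S_t)=E(T\mid S_u,\ u\le t)$$

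is a martingale that runs from $m(I)$ to $T$. Let $Q$ be the sum of its squared jumps, so that $E(Q)=E(T-m(I))^2$.

Let $U$ be uniform on $(0,1)$ and independent of $\mathcal S$. We stop the chain when its mean residual time first falls to the level $Um(I)$ or below:

$$\tau=\inf\{t: m(S_t)\le Um(I)\},\qquad K=S_\tau,\qquad \xi=2m(I)\big(Um(I)-m(K)\big).$$

The state $K$ has at most $2n$ values, and $\xi\ge0$ is a scaled undershoot.

**Theorem 1.** *Every PHD has the following properties.*

i) $E(\xi\mid\mathcal S)=m(I)^2\sum_iP(K=i\mid\mathcal S)^2\le Q$.

ii) *For every state $i$,* $P(K=i,\ \xi\in du\mid\mathcal S)\le du/(2m(I)^2)$.

iii) *For every Lipschitz function $\varphi$,*

$$E\operatorname{Var}(\varphi(T)\mid K)\le E\big(\varphi(T)-\varphi(m(I))\big)^2+E\big(\varphi(T)-\varphi(a(J))\big)^2.$$

In a strongly correlated MAP, both $m(I)$ and $a(J)$ estimate $T$ with a small mean square error $\epsilon$. The theorem then says that the single state $K$ determines the level up to order $\epsilon$ and the value of $T$ up to order $\sqrt\epsilon$.

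## 5 Generation of Block Representations

A *block representation* of $F$ is a finite mixture $F=\sum_bp_bF_b$ with $p_b>0$, where each $F_b$ is given by a PHD $(\boldsymbol\pi^{(b)},\boldsymbol D^{(b)})$. Its order is the sum of the orders of the blocks. Let $B$ be the random block, let $X$ be drawn from $F_B$, and put $\bar X=E(X\mid B)$.

Any pair $(B,B')$ with both marginals equal to $(p_b)$ defines a MAP with marginal $F$:

$$\boldsymbol D_0=\operatorname{diag}\big(\boldsymbol D^{(b)}\big),\qquad \boldsymbol D_1=\Big(P(B'=b'\mid B=b)\,\boldsymbol d^{(b)}\boldsymbol\pi^{(b')}\Big)_{b,b'}.\tag{3}$$

It satisfies $E(T_0T_1)=E(\bar X\bar X')$, where $\bar X'$ is the mean of block $B'$. If (3) is reducible, we mix the law of $(B,B')$ with an arbitrarily small multiple of the product law. This does not affect suprema or infima.

We obtain blocks by uniformization. For $\delta<1/\max_i|\boldsymbol D(i,i)|$, the variable $X$ is a sum of $N$ independent exponential times with mean $\delta$. The number $N$ is independent of these times, and

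$$P(N=j)=\delta\,\boldsymbol\pi(\boldsymbol I+\delta\boldsymbol D)^{j-1}\boldsymbol d.\tag{4}$$

Choose breakpoints $0=j_0<j_1<\dots<j_M$.

- The event $j_{b-1}<N\le j_b$ defines block $b$. It is a line of $j_b$ phases with rate $1/\delta$, entered in one of its first $j_b-j_{b-1}$ phases.
- The event $N>j_M$ defines the last block. It is a line of $j_M$ phases followed by a copy of $\boldsymbol D$, which is entered with a vector proportional to $\boldsymbol\pi(\boldsymbol I+\delta\boldsymbol D)^{j_M}$.

Paths of similar length thus share their phases, and the marginal remains exact. We apply the construction twice, so that different ranges of $X$ can use different rates.

**Theorem 2.** *Let $F$ be of phase type. Let $\omega$ be positive and continuous on $(0,\infty)^2$ with $\omega(x,y)\le C(1+(xy)^{-1/2})$, and put $w(x)=\omega(x,x)$. For every fixed $\theta>1$ and all large $n$, there is a block representation of $F$ of order at most $n$, with $O(n^{1/3})$ blocks, such that*

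$$E\big(\omega(X,\bar X)(X-\bar X)^2\big)\le\theta\,\kappa\,\Lambda(w)\,n^{-2/3}.$$

## 6 Positive Correlation

We begin with a bound that involves no limit. Let $h(T)=-\int f\log f$ be the differential entropy of the inter-arrival time.

**Theorem 3.** *Every MAP of order $n$ satisfies, for every lag $k\ge1$,*

$$n\ \ge\ \frac{\exp\big(h(T)+2E\log T\big)}{4\sqrt{\pi e}\,\big(\sigma^2(1-\rho_k)\big)^{3/2}}.$$

This is a counterpart of the Aldous–Shepp inequality for correlated intervals. For the Erlang renewal process of order $n$, the right side is asymptotic to $n/\sqrt8$. The next theorem shows that the exponent $3/2$ is correct for every fixed marginal, and it identifies the influence of the marginal up to an absolute factor.

**Theorem 4.** *For every phase type distribution $F$,*

$$\tfrac25\kappa\,\Lambda^+\le\liminf_{n\to\infty}n^{2/3}\big(1-\rho^+_{(n)}\big)\le\limsup_{n\to\infty}n^{2/3}\big(1-\rho^+_{(n)}\big)\le\kappa\,\Lambda^+.$$

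The MAPs used for the upper bound have a simple autocorrelation function. If the block is kept with probability $\gamma$ and drawn afresh otherwise, then $\rho_k=\gamma^k\operatorname{Var}(\bar X)/\sigma^2$.

## 7 Negative Correlation

To approach $\rho^-$, an interval of length $x$ must be followed by one of length close to $g^-(x)$. Errors at $x$ are now weighted by $w^-(x)$, which is unbounded near zero. The exponent nevertheless stays the same.

**Theorem 5.** *For every phase type distribution $F$,*

$$\tfrac25\kappa\,\Lambda^-\le\liminf_{n\to\infty}n^{2/3}\big(\rho^-_{(n)}-\rho^-\big)\le\limsup_{n\to\infty}n^{2/3}\big(\rho^-_{(n)}-\rho^-\big)\le3\kappa\,\Lambda^-.$$

By Theorems 4 and 5, the smallest order of a MAP with marginal $F$ and with $\rho_1=1-\epsilon$, or with $\rho_1=\rho^-+\epsilon$, is $\Theta(\epsilon^{-3/2})$ as $\epsilon\to0$. The lower bounds in both theorems hold at any other lag as well.

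## 8 Beyond Autocorrelation

Let $(X_j)$ be a stationary sequence with marginal $F$. We measure its distance from a MAP by the Wasserstein distance

$$W_k=\inf\Big(E\sum_{j=0}^k(X_j-T_j)^2\Big)^{1/2},$$

where the infimum is over all couplings of $(X_0,\dots,X_k)$ and $(T_0,\dots,T_k)$. In this section $F$ need not be of phase type.

**Theorem 6.** *Let $k\ge1$, and let $F$ be a distribution on $(0,\infty)$ with a finite moment of some order above two. There are constants $c,C>0$, depending only on $F$ and $k$, such that the following holds for all large $n$.*

i) *For every stationary sequence with marginal $F$, some MAP of order at most $n$ has $W_k\le Cn^{-1/(k+2)}$. If $F$ is of phase type, this MAP can be chosen with marginal exactly $F$.*

ii) *If $F$ has a bounded density, there is a stationary sequence with marginal $F$, not depending on $n$, for which every MAP of order at most $n$ has $W_k\ge cn^{-1/(k+2)}$. The marginal of the MAP is arbitrary here.*

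In the worst case, an error $\varepsilon$ therefore costs a factor $\varepsilon^{-2}$ for the clock and a factor $\varepsilon^{-1}$ for each of the $k$ stored intervals.

## 9 Examples

For the exponential distribution with rate $1$ we have $\rho^-=1-\pi^2/6$ and $w^-(x)=1/(e^x-1)$. The constants are $\Lambda^+=(5/3)^3\,\Gamma(9/5)^{5/3}\approx4.11$ and, numerically, $\Lambda^-\approx0.96$. For large $n$ this gives the following values.

| Gap | Construction in [6] | Best MAP of order $n$ |
|---|---|---|
| positive correlation | $\sim2.83\,n^{-1/2}$ | between $1.35\,n^{-2/3}$ and $3.4\,n^{-2/3}$ |
| negative correlation | $\sim0.71\,n^{-1/2}$ | between $0.31\,n^{-2/3}$ and $2.4\,n^{-2/3}$ |

Theorem 3 gives $1-\rho_k\ge0.175\,n^{-2/3}$ for all $n$ and $k$.

The saving already appears at moderate correlations. Take $\delta=1/30$ and the breakpoints

$$3,\ 7,\ 12,\ 18,\ 26,\ 35,\ 46,\ 59,\ 75,\ 95,\ 122,\ 165.$$

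The representation has $829$ phases. Here $N$ is geometric, and evaluation gives $E(X-\bar X)^2=\delta+\delta^2E\operatorname{Var}(N\mid B)<0.049$. Hence $\rho_1=0.95$ is attained. The construction in [6] needs $75$ paths, that is, $2850$ phases, for this value.

## 10 Conclusions

For every fixed phase type marginal, the range of lag one autocorrelations of MAPs of order $n$ approaches the Fréchet–Hoeffding range at the rate $n^{-2/3}$. Lines of phases obtained by uniformization achieve this rate, and no other structure improves the asymptotic gap by more than an absolute factor.

We have not shown that the scaled gaps in Theorems 4 and 5 converge, and their exact constants remain open. It is also open how many phases are needed to match several autocorrelations simultaneously. This may be far fewer than Theorem 6 requires for the whole joint distribution.

## A Proof of Theorem 1

The running minimum of $m(S_t)$ takes values $m(I)=y_0>y_1>\dots>y_r=0$. They are first attained in distinct states $i_0,\dots,i_r$. For $j\geq1$, we have $K=i_j$ exactly when $Um(I)\in[y_j,y_{j-1})$. Hence

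$$P(K=i_j\mid\mathcal S)=\frac{y_{j-1}-y_j}{m(I)},\qquad E(\xi\mid\mathcal S)=\sum_{j=1}^r(y_{j-1}-y_j)^2.$$

The jump of $m(S_t)$ that creates the minimum $y_j$ starts from a value of at least $y_{j-1}$. The sum is therefore at most $Q$, which proves i).

Given $\mathcal S$, on the event $K=i$ the variable $\xi$ is an affine function of $U$ with slope $2m(I)^2$. This proves ii).

For iii), regard $U$ as known at time zero, so that $\tau$ is a stopping time. Given $K$, the pairs $V_1=(\tau,I)$ and $V_2=(T-\tau,J)$ are independent. For transient $K$ this is the strong Markov property, and for absorbing $K$ the pair $V_2$ is constant. Every square integrable function $Z$ of two independent variables satisfies the Efron–Stein inequality [9]

$$\operatorname{Var}Z\le E\operatorname{Var}(Z\mid V_1)+E\operatorname{Var}(Z\mid V_2).$$

Apply it to $Z=\varphi(T)$, conditionally on $K$. Since $\varphi(m(I))$ is a function of $V_1$ and $\varphi(a(J))$ is a function of $V_2$, the two terms are at most the mean square distances of $Z$ from these variables. Averaging over $K$ gives iii). ∎

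## B Proof of Theorem 2

Let $s_0(x)=\sqrt x\,(1+x)^2$. Call $s$ *admissible* if it has finitely many discontinuities and $s/s_0$ lies between two positive constants. For admissible $s$ and a positive step function $c$ with finitely many steps, put

$$\mathcal A(c,s)=\int_0^\infty\frac{x}{c(x)s(x)}\,dx,\qquad \mathcal E(c,s)=\int_0^\infty w(x)f(x)\Big(c(x)x+\frac{s(x)^2}{12}\Big)dx.$$

Both integrals are finite, since $w(x)\le C(1+1/x)$. We call the expectation in the theorem the *loss*.

**Step 1: one rate.** Let $c$ be constant and let $\varepsilon\to0$. Uniformize with $\delta=c\varepsilon^2$. Put $L=\lfloor\delta^{-1}\log^2\varepsilon\rfloor$ and $\Phi(x)=\int_0^x dy/s(y)$, which is bounded. Group the indices $j\le L$ by their label $\lceil\Phi(j\delta)/\varepsilon\rceil$, and let $N>L$ be the last block. There are $O(1/\varepsilon)$ blocks. We claim that

$$\limsup\ \varepsilon^3\cdot\text{order}\le\mathcal A(c,s),\qquad \lim\ \varepsilon^{-2}\cdot\text{loss}=\mathcal E(c,s).\tag{5}$$

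If $(b+1)\varepsilon\le\Phi(\infty)$, the number of phases in the block with label $b$ is at most

$$\frac{\Phi^{-1}(b\varepsilon)}{\delta}\le\frac1{\delta\varepsilon}\int_{b\varepsilon}^{(b+1)\varepsilon}\Phi^{-1}(u)\,du.$$

These bounds sum to at most $\varepsilon^{-3}\mathcal A(c,s)$. At most three blocks remain, and each has $O(L)=o(\varepsilon^{-3})$ phases. This proves the first claim.

For the second claim we first show that $V=\varepsilon^{-2}\omega(X,\bar X)(X-\bar X)^2$ is uniformly integrable as $\varepsilon\to0$. Put $Z=N\delta=E(X\mid N)$. By Jensen's inequality, $Z$ has a uniformly bounded exponential moment. Thus $P(N>L)$ tends to zero faster than any power of $\varepsilon$. The description of the last block gives $E(V\mid N>L)=O(\varepsilon^{-2}\log^4\varepsilon)$, so this block is negligible.

If $x<y$ are values of $Z$ in one of the other blocks, then $\Phi(y)-\Phi(x)\le\varepsilon$. Hence $\sqrt y-\sqrt x\le C\varepsilon(1+y)^2$. Since $x\ge c\varepsilon^2$ and $y\le\log^2\varepsilon$, the ratio $y/x$ is bounded, as is seen by treating $y\le1$ and $y>1$ separately. As $\bar X=E(Z\mid B)$, on $N\le L$ we obtain

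$$C^{-1}\le\bar X/Z\le C,\qquad|\bar X-Z|\le C\varepsilon\sqrt Z\,(1+Z)^2,$$

and therefore

$$V\le C\Big(Z+\sqrt{Z/X}\Big)\Big(\frac{(X-Z)^2}{\delta Z}+(1+Z)^4\Big).$$

Given $N$, the ratio $X/Z$ is the average of $N$ standard exponential variables. So each moment of the standardized sum $(X-Z)/\sqrt{\delta Z}$ is bounded uniformly in $N$, and $E(Z/X)^{3/4}\le\Gamma(1/4)$ by convexity. By Hölder's inequality, $V\mathbf 1_{N\le L}$ is bounded in $L^{5/4}$. This proves uniform integrability. The argument also covers $\omega=1$, so $X-\bar X\to0$ in $L^2$.

Now let $A\subset(0,\infty)$ be a finite union of compact intervals that avoids the discontinuities of $s$. A block with mean $x\in A$ contains $(1+o(1))\varepsilon s(x)/\delta$ consecutive indices. By (4), each has probability $(1+o(1))\delta f(x)$. Hence, uniformly over these blocks,

$$\operatorname{Var}(X\mid B)=\delta x+\operatorname{Var}(Z\mid B)=\varepsilon^2\big(cx+s(x)^2/12+o(1)\big).$$

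On $\bar X\in A$, uniform integrability allows us to replace $\omega(X,\bar X)$ by $w(\bar X)$. It also shows that the complement contributes arbitrarily little when $P(X\in A)$ is close to $1$. Since $\bar X$ converges in distribution to $F$, (5) follows.

**Step 2: several rates.** Let $c$ equal $c_l$ on the intervals $A_l$ of a finite partition of $(0,\infty)$. Uniformize $F$ with a fixed small step $\delta_0$ and count $N_0$. Let $F_l$ be the law of $X$ given $N_0\delta_0\in A_l$. By Section 5 it is of phase type.

Fix a large $\lambda$, and let $s_l$ equal $s$ on $A_l$ and $\lambda s$ elsewhere. Apply Step 1 to each $F_l$, with $c_l$, $s_l$ and a common $\varepsilon$. Together the blocks represent $F$, and

$$\limsup\varepsilon^3\cdot\text{order}\le\mathcal A(c,s)+C/\lambda,$$

$$\lim\varepsilon^{-2}\cdot\text{loss}=\sum_lE\Big(w(X)\big(c_lX+s_l(X)^2/12\big);\ N_0\delta_0\in A_l\Big).$$

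The constant $C$ does not depend on $\delta_0$. As $\delta_0\to0$, we have $N_0\delta_0-X\to0$ in probability, so the last sum tends to $\mathcal E(c,s)$. Choosing first $\lambda$ and then $\delta_0$, we obtain (5) up to an arbitrarily small error.

**Step 3: optimization.** Put $v=(x^2/(wf))^{2/5}$. For $c=2v/x$ and $s=\sqrt{12v}$, the two integrals are

$$\mathcal A=\Lambda(w)^{3/5}/\sqrt{48},\qquad\mathcal E=3\Lambda(w)^{3/5},\qquad\text{so that}\quad\mathcal E\mathcal A^{2/3}=\kappa\Lambda(w).$$

Use these functions on a large compact subinterval of $(0,\infty)$, with $c$ replaced by a close step function. Use $c=1$ and $s=s_0$ outside it. This choice is allowed in Step 2, and it brings both integrals arbitrarily close to the values above. Finally, choose $\varepsilon$ so that $n\varepsilon^3$ is a constant slightly larger than $\mathcal A$. ∎

## C Proof of Theorem 3

Put $\Delta=\sigma^2(1-\rho_k)$. By (1),

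$$2\Delta=2E(T^2)-2E\big(a(J_0)m(I_k)\big)\ge E(T-m(I))^2+E(T-a(J))^2.$$

The right side concerns only the marginal PHD. By (P2) we may assume that its first term is at most $\Delta$. Then $E(Q)\le\Delta$, and Theorem 1 iii) gives $E\operatorname{Var}(T\mid K)\le2\Delta$.

Let $H$ denote Shannon entropy. Every probability vector $q$ has $H(q)\ge-\log\sum_iq_i^2$. Theorem 1 i) and Jensen's inequality therefore give

$$H(K\mid\mathcal S)\ge2E\log m(I)-E\log Q\ge2E\log T-\log\Delta.$$

Moreover, $T$ is a function of $\mathcal S$, and the normal law maximizes entropy for a given variance [5]. Hence

$$H(K)-H(K\mid\mathcal S)\ge H(K)-H(K\mid T)=h(T)-h(T\mid K)\ge h(T)-\tfrac12\log(4\pi e\Delta).$$

Add the two inequalities and use $H(K)\le\log(2n)$. ∎

## D Proof of Theorems 4 and 5

### Upper bounds

For Theorem 4, take $B'=B$ in (3). Then $\sigma^2(1-\rho_1)=E(X-\bar X)^2$, and Theorem 2 with $\omega=1$ gives the bound.

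For Theorem 5, write $g=g^-$ and $X'=g(X)$. Draw $B$ given $X$, and $B'$ given $X'$, from the conditional law of the block. Since $X=g(X')$, the MAP (3) satisfies

$$\sigma^2(\rho_1-\rho^-)=E(\bar X\bar X'-XX')=2E\big((\bar X-X)g(X)\big)+E\big((\bar X-X)(\bar X'-X')\big).$$

In the first term we may replace $g(X)$ by $g(X)-g(\bar X)$, because $E(\bar X-X\mid B)=0$. Let $w_\lambda$ be $w^-$ truncated to $[1/\lambda,\lambda]$. By (2), $w_\lambda(X)w_\lambda(X')=1$. The Cauchy–Schwarz inequality thus bounds the second term by $E(w_\lambda(X)(X-\bar X)^2)$.

We now apply Theorem 2 to

$$\omega(x,y)=2\,\frac{|g(x)-g(y)|}{|x-y|}+w_\lambda(x),$$

extended continuously to the diagonal. The growth condition follows from (2) and $|\log x-\log y|\le|x-y|/\sqrt{xy}$. As $\lambda\to\infty$, dominated convergence gives $\Lambda(2w^-+w_\lambda)\to3\Lambda(w^-)$.

### Lower bounds

We treat both signs together and write $w=w^\pm$.

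**Step 1: reduction to the marginal PHD.** For the positive sign put $\Psi(x)=x^2/2$. For the negative sign put $\Psi(x)=-x_*^2/2-\int_{x_*}^xg^-(y)\,dy$, where $x_*$ is the median. Then $\Psi''=w$ and

$$\Psi(x)+\Psi(y)\ge\pm xy,\qquad\text{with equality for }y=g^\pm(x).$$

Indeed, the difference of the two sides is convex in $y$ and minimal at $g^\pm(x)$. Its minimum has derivative zero in $x$ and vanishes at $x_*$. Put

$$R(x,y)=\Psi(x)-\Psi(y)-\Psi'(y)(x-y)=\int_y^x(x-z)w(z)\,dz\ \ge0.$$

By (1), the gap $\Delta=\sigma^2|\rho^\pm-\rho_k|$ satisfies

$$\Delta=2E\Psi(T)\mp E\big(a(J_0)m(I_k)\big)\ge ER(T,m(I))+ER(T,a(J)).\tag{6}$$

Only (6) is used below. By (P2) we may therefore assume $ER(T,m(I))\le\Delta/2$. It suffices to consider a sequence of MAPs of order at most $n$, with marginal $F$, along which $n\to\infty$ and $n^{2/3}\Delta$ stays bounded. In particular, $\Delta\to0$.

**Step 2: localization.** The law of $T$ is fixed, and $w$ is positive and continuous. So (6) implies that $T-m(I)$ and $T-a(J)$ tend to zero in probability. Since $(T-m(I))^+\le T$, also $E|T-m(I)|=2E(T-m(I))^+\to0$. Doob's maximal inequality now gives $\sup_t|Y_t-T|\to0$ in probability.

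Fix $0<x_0<\dots<x_r$ and put $A_l=(x_{l-1},x_l)$. Let $w_l=\inf_{A_l}w$ and $f_l=\sup_{A_l}f$. Let $\varphi_l$ and $\varphi$ be the nearest point projections onto $[x_{l-1},x_l]$ and $[x_0,x_r]$. By Theorem 1 iii), $\varphi(T)-E(\varphi(T)\mid K)\to0$ in $L^2$.

Let $\mathcal N_l$ be the set of transient values $i$ of $K$ with $E(\varphi(T)\mid K=i)\in A_l$, and let $n_l=|\mathcal N_l|$. These sets are disjoint, so $\sum_ln_l\le n$. Define the events

$$\Omega_l=\{Y_t\in A_l\text{ for all }t\},\qquad G_l=\Omega_l\cap\{K\in\mathcal N_l\}.$$

**Step 3: the undershoot.** The process $Y$ has finite variation, so

$$\Psi(T)-\Psi(m(I))=\int_{(0,T]}\Psi'(Y_{t-})\,dY_t+\sum_tR(Y_t,Y_{t-}).$$

Before absorption, $Y$ is bounded away from zero and $|\Psi'(Y_{t-})|$ grows at most linearly in $t$. The integral therefore has mean zero, and $E\sum_tR(Y_t,Y_{t-})=ER(T,m(I))\le\Delta/2$. On $\Omega_l$ the sum is at least $w_lQ/2$. The events $\Omega_l$ are disjoint and determined by $\mathcal S$. Theorem 1 i) thus gives

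$$\sum_l\alpha_l\le\Delta,\qquad\text{where }\alpha_l=w_lE(\xi;\Omega_l).\tag{7}$$

If $\Omega_l$ occurs and $K$ is absorbing, then $\xi\ge2x_0^2U$. By (7), the probability of this event tends to zero. Together with Step 2, this shows that

$$P(G_l)\to F(x_l)-F(x_{l-1}).\tag{8}$$

**Step 4: the interval length.** Splitting the integral for $R$ over the intervals $A_l$ gives $\sum_lw_l(\varphi_l(x)-\varphi_l(y))^2\le2R(x,y)$. Put $\eta_l=T-E(\varphi_l(T)\mid K)$. On $G_l$ we have $T=\varphi_l(T)$. Hence Theorem 1 iii) and (6) give

$$\sum_l\beta_l\le2\Delta,\qquad\text{where }\beta_l=w_lE(\eta_l^2;G_l).\tag{9}$$

**Step 5: counting.** Restrict the law of $(\xi,\eta_l)$ to $G_l$. Its mass is $p=P(G_l)$. On $K=i$, the variable $\eta_l$ is a fixed translate of $T$. By Theorem 1 ii), the restricted law therefore has a density of at most $b=n_lf_l/(2x_{l-1}^2)$ on $[0,\infty)\times\mathbb R$. For all $s,t>0$ it follows that

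$$p-\frac{E(\xi;G_l)}{s}-\frac{E(\eta_l^2;G_l)}{t^2}\le b\int_{\mathbb R}\int_0^\infty\Big(1-\frac us-\frac{v^2}{t^2}\Big)^+du\,dv=\frac8{15}\,bst.$$

Choose $s=5E(\xi;G_l)/(2p)$ and $t^2=5E(\eta_l^2;G_l)/p$. The left side becomes $2p/5$, and we get $E(\xi;G_l)^2E(\eta_l^2;G_l)\ge9p^5/(500b^2)$. Thus

$$\alpha_l^2\,\beta_l\,n_l^2\ge\frac9{125}\,w_l^3\,x_{l-1}^4\,f_l^{-2}\,P(G_l)^5.$$

Take fifth roots and sum over $l$. Hölder's inequality with (7) and (9) yields

$$(2\Delta^3n^2)^{1/5}\ge\Big(\frac9{125}\Big)^{1/5}\sum_lw_l^{3/5}x_{l-1}^{4/5}f_l^{-2/5}P(G_l).$$

Let $n\to\infty$ and use (8). Then refine the partition, and let $x_0\to0$ and $x_r\to\infty$. The sum tends to $\Lambda(w)^{3/5}$. Hence

$$\liminf n^{2/3}\Delta\ge(9/250)^{1/3}\Lambda(w)=\tfrac25\kappa\Lambda(w).\qquad∎$$

## E Proof of Theorem 6

**Part i).** Let $X$ have distribution $F$. For large $M$ we need a label $B$ with $O(M)$ values, jointly distributed with $X$, and PHDs $F_b$ of total order $O(M^3)$. A variable $T$ drawn from $F_B$ should satisfy $\|X-T\|_2=O(1/M)$.

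If $F$ is of phase type, Theorem 2 with $\omega=1$ provides this, and $T$ has distribution exactly $F$. For general $F$ we use Pierce's lemma [10, Section 6]. It states that, under our moment condition, some function $B$ of $X$ with at most $M$ values has $\|X-E(X\mid B)\|_2\le C/M$. We let $F_b$ be the Erlang distribution with $M^2$ phases and mean $E(X\mid B=b)$. This adds an error of at most $\|X\|_2/M$.

Now draw labels $B_j$ given $X_j$, independently for different $j$. The law of $(B_0,\dots,B_k)$ has the same marginal on its first $k$ and on its last $k$ coordinates. It therefore defines a stationary Markov chain on $k$-tuples of labels. Give each tuple its own copy of the PHD of its last label, and connect the copies as in (3).

The resulting MAP has order $O(M^{k-1}M^3)$. Any $k+1$ consecutive labels have the required law, and coupling through them gives $W_k=O(1/M)$. Mixing the law of the labels with a small multiple of the product law makes the MAP irreducible. This keeps its marginal and changes $W_k$ arbitrarily little. Finally, take $M$ to be a small multiple of $n^{1/(k+2)}$.

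**Part ii).** Let $X_0,\dots,X_{k-1}$ be independent with distribution $F$, and let $X_{j+k}=X_j$ for all $j$. This sequence is stationary. Suppose that a MAP of order at most $n$ has $W_k<\varepsilon$. We may assume that $\varepsilon$ is small. By stationarity, $\|T_{j+k}-T_j\|_2\le2\varepsilon$ for all $j$.

Apply Section 4 to the interval $T_0$, with $U$ independent of the whole MAP. Since $m(I_0)$ is the conditional mean of $T_0$ given $I_0$ and all earlier intervals,

$$E(\xi)\le E(T_0-m(I_0))^2\le E(T_0-T_{-k})^2\le4\varepsilon^2.$$

Put $V=(T_{-k},\dots,T_{-1})$ and $V'=(T_k,T_1,\dots,T_{k-1})$. These vectors are independent given $K$. This also holds for absorbing $K$, because $K$ then records $J_0$, which determines the law of $I_1$. Hence

$$E|V-E(V\mid K)|^2\le E|V-V'|^2\le C\varepsilon^2.$$

Couple $V$ with a vector $V^*$ of $k$ independent variables with distribution $F$, such that $E|V-V^*|^2\le\varepsilon^2$. Do this so that $U$ is independent of the pair formed by $V^*$ and the MAP. Choose $x>0$ with $F(2x)\le1/4$. Then $P(m(I_0)<x)\le1/4+C\varepsilon^2$. By Markov's inequality, for a suitable constant $C_1$ the event

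$$m(I_0)\ge x,\qquad\xi\le C_1\varepsilon^2,\qquad|V^*-E(V\mid K)|\le C_1\varepsilon$$

has probability at least $1/2$.

On the other hand, sum over the at most $2n$ values of $K$ and use Theorem 1 ii) and the bounded density $f$ of $F$. The probability of the same event is then at most

$$2n\cdot\frac{C_1\varepsilon^2}{2x^2}\cdot\big(2C_1\varepsilon\sup f\big)^k.$$

Thus $n\varepsilon^{k+2}$ is bounded below by a positive constant that depends only on $F$ and $k$. ∎
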